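# A Necessary and Sufficient Condition for Robust Sensorless Levitation by Independent Electromagnets under Unknown Load and Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a levitated body can be regulated exactly to a set point from its coil voltages and currents, if the load and the saturation of the iron are unknown. The body has $n$ degrees of freedom and is held by electromagnets with separate flux paths. Each force is quadratic in the flux, and each current–flux relation is known only below a knee. Call a magnet *readable* if its flux can be varied below the knee while the total force stays equal to the load. We prove that a regulator tolerating small model changes and small vanishing disturbances exists if and only if the force directions of the readable magnets span $\mathbb R^n$. Necessity covers every causal controller that keeps voltage and flux bounded. Under the condition, and with no prescribed voltage limit, a finite-dimensional controller gives exponential convergence on any given compact set of initial states that could be recovered with sensors. Load, inertia and resistances need only lie in known compact sets. The least number of magnets that meets the condition for all loads is $\min\{2n,n+3\}$. When the load keeps too many magnets strictly saturated, the best accuracy with bounded flux and steady-state voltage $V$ is of order $V^{-2}$.

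## 1. Introduction

Magnetic levitation (MagLev) systems are unstable and need position feedback. In sensorless, or self-sensing, operation the position is inferred from the electrical signals of the magnets, which removes a costly and fragile component [12]. The first designs used linearized models [14]. Their poor robustness, and its improvement by current ripple, are analyzed in [8].

Bobtsov, Pyrkin, Ortega and Vedyakov [1] designed observers for the nonlinear models with one and two degrees of freedom (dof). They assume known parameters and unsaturated iron. Convergence requires an excitation condition that, as they point out, is unlikely to hold in regulation. They leave open the stability of the closed loop, the treatment of saturation, and the drift caused by open-loop integration.

Later work has relaxed some of these requirements. High-frequency injection gives estimates with a small residual error, and allows an unknown resistance [15]. The algebraic observer of [17] still needs an excitation condition, and estimation of load and resistance is listed there as future work. The observers of [16] need excitation on one interval only, and are applied to a bearing with known parameters. These results concern observation of unsaturated models. In the applied literature, saturation has been handled by giving most weight to the magnet with the lowest flux density [11].

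A bearing, however, exists to carry a load that is not known in advance, and a heavy load saturates the iron. With a position sensor, integral action removes the resulting offset. We ask when the same can be achieved without one. For the model of Section 2 we obtain the following answers.

- Robust exact regulation is possible if and only if a rank condition on the magnets holds (Theorem 1). It holds for every load in the 2-dof system of [1], and for no load in the 1-dof system.
- Under this condition, and without a prescribed voltage limit, regulation is semiglobal, exponential and robust to small noise and slow drift (Theorem 2). No excitation is assumed. The controller generates it with flux variations that exert no net force.
- If the load keeps too many magnets strictly saturated, the best accuracy with bounded flux is of order $V^{-2}$ for large steady-state voltage $V$ (Proposition 6).
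- Meeting the condition for all loads takes $\min\{2n,n+3\}$ magnets, if their directions can be chosen freely (Proposition 7).

We know of no earlier solvability criterion of this kind, although several ingredients are known. The notion of robustness is in the spirit of [4]. Treating the flux offset as a parameter comes from [10], the use of current slopes to read a gap appears in [5], and actuator redundancy is exploited for fault tolerance in [7]. The estimate is updated as in a Newton observer [9], and observation alternates with steering as in [2,13].

Section 2 gives the model and the main result. Necessity is proved in Section 3, and the controller is built in Section 4. Section 5 treats the loss of accuracy under saturation, Section 6 contains examples and the magnet count, and Section 7 concludes. The start-up procedure is in the appendix.

## 2. Model and Problem Formulation

Let $q\in\mathbb R^n$ be the position of the body. Let $\lambda_j,i_j,u_j$, $j=1,\dots,m$, be the flux, current and voltage of magnet $j$. The model is

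$$\dot\lambda_j=-R_ji_j+u_j+w^u_j,\tag{1}$$

$$M\ddot q=As-f+w^f,\qquad s_j:=\tfrac12\lambda_j^2,\tag{2}$$

$$i_j=g_j(q)\lambda_j+h_j(t,\lambda),\qquad y=i+w^y.\tag{3}$$

Here $f$ is the load, including gravity, $h$ describes saturation, and $y$ is the only measurement. We assume the following.

- **(A1)** The matrix $A=[a_1\ \cdots\ a_m]$ is known, has rank $n$ and has no zero column. The reluctances $g_j(q)=c_j-a_j^\top q$ are known. The contact-free positions form a bounded open set $\mathcal Q$ on which $g_j\ge g_0>0$.
- **(A2)** For known knees $\ell_j>0$ and a known $L>0$, each $h_j$ is $L$-Lipschitz in $(t,\lambda)$, vanishes when $|\lambda_j|\le\ell_j$, and satisfies $\lambda_jh_j\ge-\frac12g_0\lambda_j^2$. The class of such $h$ is denoted $\mathcal H$.
- **(A3)** The inertia $M$ is constant, symmetric and positive definite, $R_j>0$, and the disturbance $w=(w^u,w^f,w^y)$ is continuous.

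A *solution* always means one with $q(t)\in\mathcal Q$. We write $A^+$ for a fixed right inverse of $A$.

**Remark 1.** The 1-dof and 2-dof models of [1] are the cases $h=0$, $w=0$ with
$$A=\frac1k\qquad\text{and}\qquad A=\frac1k\begin{bmatrix}1&-1&0&0\\0&0&1&-1\end{bmatrix}.$$
We keep their force law, but trust their current–flux relation only below the knee. Some such knowledge is indispensable, because replacing $q$ by $q+d$ and $c_j$ by $c_j+a_j^\top d$ changes no electrical signal.

To make the impossibility result strong, we ask little of a regulator. Fix constant $f,M,R$, a set point $q_*\in\mathcal Q$, and nominal curves $h_j=h_j(\lambda_j)$ in $\mathcal H$ with $\lambda_jh_j\ge0$. A *controller* is any causal map from $y$ to $u$. It may be time-varying, discontinuous or infinite-dimensional, and may use all the nominal data.

**Definition 1.** A controller is a *robust regulator* if there are a state $x_0$ and a number $\delta>0$ with the following property. Suppose that

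- the initial value of $(\lambda,q,\dot q)$ is within $\delta$ of $x_0$, and the constant load is within $\delta$ of $f$;
- each $h_j$ is changed by a $\delta$-Lipschitz function of $\lambda_j$ that vanishes for $|\lambda_j|\le\ell_j-\delta$;
- $|w(t)|\le\delta$ for all $t$, and $w(t)\to0$.

Then the closed loop has a solution on $[0,\infty)$, and along every such solution $u$ and $\lambda$ are bounded and $q(t)\to q_*$.

The ways of sharing the load among the magnets form the polyhedron
$$P_f:=\{s\in\mathbb R^m:\ s\ge0,\ As=f\}.$$

**Definition 2.** Magnet $j$ is *readable* under the load $f$ if $s_j$ is not constant on $P_f$ and $s_j<\ell_j^2/2$ at some point of $P_f$. We denote by $\mathcal G$ the set of loads for which
$$\operatorname{span}\{a_j:\ j\text{ is readable}\}=\mathbb R^n.\tag{4}$$

**Theorem 1.** *For the system (1)–(3) under (A1)–(A3), a robust regulator exists if and only if $f\in\mathcal G$.*

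**Remark 2.** Condition (4) is checked by minimizing and maximizing each $s_j$ on $P_f$, that is, by $2m$ linear programs. It does not involve $M$, $R$, $q_*$ or the shape of the saturation curves.

## 3. Necessity of the Rank Condition

We prove more than necessity: a robust regulator can never stop probing.

**Proposition 1.** *Consider a robust regulator and a solution of its nominal, undisturbed closed loop starting at $x_0$. Let $X$ be the set of $j$ for which $\lambda_j(t)$ has no limit and $\liminf_{t\to\infty}|\lambda_j(t)|<\ell_j$. Then every magnet in $X$ is readable, and $\{a_j\}_{j\in X}$ spans $\mathbb R^n$.*

**Proof.** If $\ddot q$ is $\Gamma$-Lipschitz for large times, Taylor's formula applied to $q(t+\tau)-2q(t)+q(t-\tau)$ gives
$$\limsup_{t\to\infty}|\ddot q|\le\frac4{\tau^2}\limsup_{t\to\infty}|q-q_*|+\Gamma\tau\qquad\text{for all }\tau>0.\tag{5}$$
Since $u$ and $\lambda$ are bounded, $\ddot q$ is Lipschitz. Hence $\ddot q\to0$, and every limit point of $s(t)$ lies in $P_f$. For $j\in X$, the limit points of $\lambda_j$ fill a nondegenerate interval that meets $(-\ell_j,\ell_j)$. So $s_j$ takes infinitely many values below $\ell_j^2/2$ on $P_f$, and $j$ is readable.

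Suppose that a unit vector $d$ is orthogonal to all $a_j$, $j\in X$. For small $\sigma>0$ we construct a perturbed plant with the same $u$ and $y$ and with position
$$q'=q+\sigma d.$$
The closure of the path $q$ is compact in $\mathcal Q$, so $q'$ stays in $\mathcal Q$. We may assume $\delta<\min_j\ell_j$. There are three kinds of magnets.

(a) If $j\in X$, keep $\lambda_j$ and $h_j$. Then $i_j'=i_j$.

(b) If $\liminf|\lambda_j|\ge\ell_j$, keep $\lambda_j$ and add $\sigma(a_j^\top d)\,r_j(\lambda_j)$ to $h_j$. Here $r_j$ is a fixed Lipschitz function with $r_j(x)=0$ for $|x|\le\ell_j-\delta$ and $r_j(x)=x$ for $|x|\ge\ell_j$. Then
$$i_j'-i_j=\sigma(a_j^\top d)\big(r_j(\lambda_j)-\lambda_j\big)\to0.$$

(c) Otherwise $\lambda_j$ has a limit $\lambda_j^\infty\in(-\ell_j,\ell_j)$. Keep $h_j$ and put $\lambda'_j=\lambda_j+\eta_j$, where the constant $\eta_j=O(\sigma)$ solves
$$g_j(q_*+\sigma d)(\lambda_j^\infty+\eta_j)=g_j(q_*)\lambda_j^\infty.$$
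For small $\sigma$ both limiting fluxes are below the knee, so $i_j'-i_j\to0$.

In all cases $i'-i=O(\sigma)$ uniformly in time. Also, $s'-s$ is $O(\sigma)$ and has a limit. Define
$$f'=f+\lim_{t\to\infty}A(s'-s),\qquad w^f=f'-f-A(s'-s),$$
$$w^y=i-i',\qquad w_j^u=R_j(i_j'-i_j).$$
With these data $(\lambda',q')$ solves (1)–(3) with the original $u$ and $y$, so it is a closed-loop solution. All changes are $O(\sigma)$ and $w\to0$, hence Definition 1 applies for small $\sigma$. But $q'\to q_*+\sigma d$, a contradiction. $\square$

## 4. Sensorless Control under the Rank Condition

We now allow large initial errors and large uncertainty. The load, the resistances and the set point may be $C^1$ functions of time, and we put
$$\omega(t):=\big|(w,\dot f,\dot R,\dot q_*)(t)\big|.$$

Fix $q_*(0)$. Call $(q_0,v_0,f,M)$ *recoverable* if, for some continuous $s(t)\ge0$, the solution of $M\ddot q=As-f$ starting at $(q_0,v_0)$ stays in $\mathcal Q$ and satisfies $(q,\dot q)\to(q_*(0),0)$. From any other data, regulation without contact is impossible even with full information.

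**Theorem 2.** *Assume (A1)–(A3). Fix $T>0$, $\Lambda_0>0$, compact sets $\mathcal F\subset\mathcal G$, $\mathcal R\subset(0,\infty)^m$, $\mathcal Q_*\subset\mathcal Q$, a compact set $\mathcal M$ of inertia matrices, and a compact set $\mathcal K\subset\mathcal Q\times\mathbb R^n\times\mathcal F\times\mathcal M$ of recoverable data. There are a finite-dimensional hybrid controller, with inputs $y$ and $q_*$, and constants $\delta,C,\alpha>0$ with the following property. Suppose that*
$$h\in\mathcal H,\qquad|\lambda(0)|\le\Lambda_0,\qquad(q(0),\dot q(0),f(0),M)\in\mathcal K,$$
*and that $f(t)\in\mathcal F$, $R(t)\in\mathcal R$, $q_*(t)\in\mathcal Q_*$ and $\omega(t)\le\delta$ for all $t$. Then the solution exists on $[0,\infty)$, all signals are bounded, and*
$$|q(t)-q_*(t)|+|\dot q(t)|\le Ce^{-\alpha t}+C\sup_{0\le\tau\le t}e^{-\alpha(t-\tau)}\omega(\tau).\tag{6}$$
*After a finite start-up, the errors in the estimates of $\lambda,q,\dot q,R,f$ obey the same bound.*

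After the start-up the controller works in cycles of length $T$. The design has five parts:

1. flux patterns that exert a constant force;
2. the control law over one cycle;
3. a regression model, with a proof that it is excited;
4. the observer update;
5. the start-up and the closed-loop analysis.

### 4.1 Flux patterns

A *pattern* for the load $f$, with margin $\mu\in(0,1]$, consists of a set $B$ of $n$ magnets with linearly independent $a_j$, disjoint closed intervals $W_j\subset(T/2,T)$ for $j\in B$, and a continuous piecewise affine path $\pi:[0,T]\to\mathbb R^m$, such that:

- **(P1)** $\mu\le\pi_j\le1/\mu$ for all $j$.
- **(P2)** $\pi_j\le\ell_j^2/2-\mu$ on $W_j$, for $j\in B$.
- **(P3)** The interior of each $W_j$ contains two times at which $\dot\pi_j$ jumps. For each $k\notin B$, it also contains two times at which $\dot\pi_k$ jumps and no other $\dot\pi_l$ with $l\notin B$ does.
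- **(P4)** $A\pi(t)=f$ for all $t$.

**Proposition 2.** *Every $f\in\mathcal G$ has a pattern $\pi$. For all $f'$ in some closed ball about $f$, the translate $\pi+A^+(f'-f)$ is a pattern for $f'$, with a common margin. In particular, $\mathcal G$ is open.*

**Proof.** Choose $B$ among the readable magnets. For $k\notin B$, let $b^k\in\ker A$ have $k$-th entry $1$ and all its other entries outside $B$ equal to $0$. These vectors form a basis of $\ker A$.

Let $j\in B$. Since $s_j$ is not constant on $P_f$, it is positive somewhere on $P_f$, and $b^k_j\ne0$ for some $k$. Averaging gives a point of $P_f$ whose entries in $B$ are positive. Adding a small positive multiple of $\sum_kb^k$ gives a point $s^\circ\in P_f$ with all entries positive. Mix a little of $s^\circ$ into a point of $P_f$ where $s_j<\ell_j^2/2$. This gives a positive $s^j\in P_f$ with $s^j_j<\ell_j^2/2$.

On $W_j$, let $\pi$ make two round trips
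$$s^j\to s^j+\epsilon b^k\to s^j$$
for each $k\notin B$, with $\epsilon>0$ small. Join these pieces by segments, and keep $\pi$ constant before the first piece and after the last. At the far end of each trip, $\dot\pi$ jumps by a nonzero multiple of $b^k$, which gives (P3). The other properties hold for small $\mu$.

A small translation preserves (P1)–(P3) with margin $\mu/2$. The translated pattern also shows that the magnets in $B$ are readable under $f'$. $\square$

Fix a compact neighborhood $\mathcal F'\subset\mathcal G$ of $\mathcal F$, and cover it by finitely many of these balls. Each load in $\mathcal F'$ is assigned the translated pattern of a ball containing it. From now on $\mu$ is a common margin.

### 4.2 Control law over one cycle

Shift time so that the cycle is $[0,T]$, and let $\bar q$ be the set point at its start. The controller holds a fixed $\hat M\in\mathcal M$ and an estimate
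$$\hat\theta=(\hat\lambda,\hat q,\hat v,\hat R,\hat f)$$
of the value of $\theta=(\lambda,q,\dot q,R,f)$ at that instant. Put $\hat s_j=\hat\lambda_j^2/2$. The estimated deviation from rest is
$$\zeta=(\zeta_0,\zeta_1,\zeta_2):=\big(\hat q-\bar q,\ \hat v,\ \hat M^{-1}(A\hat s-\hat f)\big).$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes for $t\ge T/2$. With $\pi$ the pattern of $\hat f$, define the *plan*
$$q^p=\bar q+\chi(t)\big(\zeta_0+t\zeta_1+\tfrac12t^2\zeta_2\big),\tag{7}$$
$$s^p=\chi\hat s+(1-\chi)\pi+A^+\hat M(\ddot q^p-\chi\zeta_2),\qquad\lambda_j^p=\sqrt{2s^p_j}.\tag{8}$$

Call the estimate *admissible* if
$$\hat f\in\mathcal F',\qquad\hat\lambda_j>0,\qquad\mu/2\le\hat s_j\le2/\mu,\qquad|\zeta|\le\zeta_{\max}.$$
We fix $\zeta_{\max}\in(0,1]$ so small that admissibility implies $s_j^p\ge\mu/4$ and confines $q^p$ to a fixed compact subset of $\mathcal Q$. The functions $\lambda_j^p$ are then uniformly bounded, bounded away from zero, and Lipschitz.

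The plan starts at $(\hat\lambda,\hat q,\hat v)$, and on $[T/2,T]$ it has $q^p=\bar q$ and $s^p=\pi$. By (P4),
$$\hat M\ddot q^p=As^p-\hat f.\tag{9}$$
The control law is
$$u_j=\hat R_jy_j+\dot\lambda_j^p.\tag{10}$$

### 4.3 Regression model

The unknown of the cycle is the initial estimation error
$$e=(e_\lambda,e_q,e_v,e_R,e_f):=\theta(0)-\hat\theta.$$
Given a continuous current waveform $I:[0,T]\to\mathbb R^m$, consider the linear system
$$\begin{aligned}\dot\eta_j&=-e_{R,j}I_j,&\eta(0)&=e_\lambda,\\ \hat M\ddot\xi&=\sum_{j=1}^ma_j\lambda_j^p\eta_j-e_f,\qquad&(\xi,\dot\xi)(0)&=(e_q,e_v).\end{aligned}\tag{11}$$
Its solution is linear in $e$. Define a regressor $\phi_I$ on $W=\bigcup_{j\in B}W_j$ and a matrix $\Phi_I$ by
$$\phi_I(t)^\top e=g_j(q^p)\eta_j-\lambda_j^p\,a_j^\top\xi\qquad(t\in W_j),\tag{12}$$
$$\Phi_Ie=\big(\eta(T),\xi(T),\dot\xi(T),e_R,e_f\big).$$

Only the magnets in $B$ are read, and only while they are unsaturated. This suffices to identify even the fluxes and resistances of the others.

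**Proposition 3.** *Given $0<I_-<I_+$ and $L'>0$, there is $\gamma>0$ such that*
$$\|\phi_I^\top e\|_{L^2(W)}\ge\gamma|e|\qquad\text{for all }e.$$
*This holds for all $\bar q\in\mathcal Q_*$, all $\hat M\in\mathcal M$, all admissible estimates, and all $L'$-Lipschitz $I$ with $I_-\le I_j\le I_+$.*

**Proof.** For each of the finitely many balls, the data $(\hat f,\hat s,\zeta,\bar q,\hat M,I)$ range over a compact set, by the Arzelà–Ascoli theorem. The regressor depends continuously on them. It is therefore enough to show that $\phi_I^\top e\equiv0$ implies $e=0$.

The functions $\eta$, $\xi$ and $q^p$ are $C^1$. Since $I_j>0$, each $\eta_j$ is constant or strictly monotone. So if $\eta_j$ has two zeros, then $\eta_j\equiv0$ and $e_{\lambda,j}=e_{R,j}=0$.

*Magnets in $B$.* On $W_j$ we have $g_j(q^p)\eta_j=\lambda_j^p\,a_j^\top\xi$, and the left side is $C^1$. Wherever $\dot\lambda_j^p$ jumps, this forces $a_j^\top\xi=0$ and hence $\eta_j=0$. By (P3) this happens twice. Thus $\eta_j\equiv0$ and
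$$a_j^\top\xi=0\quad\text{on }W_j,\qquad j\in B.\tag{13}$$

*Magnets outside $B$.* Let $k\notin B$. Since $\{a_j\}_{j\in B}$ is a basis and $a_k\neq0$, some $j\in B$ has $a_j^\top\hat M^{-1}a_k\ne0$. Differentiating (13) twice gives
$$\sum_{l\notin B}(a_j^\top\hat M^{-1}a_l)\,\lambda_l^p\eta_l=a_j^\top\hat M^{-1}e_f\quad\text{on }W_j.$$
At the two times that (P3) provides for $k$, the derivative of the left side jumps by a nonzero multiple of $\eta_k$. The right side is constant. So $\eta_k$ has two zeros, and $\eta_k\equiv0$.

*Mechanical variables.* Now $\xi$ is a polynomial of degree at most two. By (13), $a_j^\top\xi$ vanishes identically for every $j\in B$. Hence $\xi\equiv0$ and $e_q=e_v=e_f=0$. $\square$

### 4.4 State and parameter observer

On $W_j$ the controller measures the residual
$$z=y_j-g_j(q^p)\lambda^p_j.$$
It integrates the sensitivity equations of (11) with $I=y$. At the end of the cycle it sets
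$$\hat e=\Big(\int_W\phi_y\phi_y^\top dt\Big)^{-1}\int_W\phi_yz\,dt,\qquad\hat\theta^+=\big(\lambda^p(T),\bar q,0,\hat R,\hat f\big)+\Phi_y\hat e.\tag{14}$$
This takes finitely many integrators. A superscript $+$ refers to the next cycle, and $\bar\omega:=\max_{[0,T]}\omega$.

**Proposition 4.** *There are $C_1\ge1$ and $\epsilon_1\in(0,1]$ with the following property. Let the estimate be admissible, let $\epsilon,\bar\omega\le\epsilon_1$, and suppose that $|e|\le\epsilon$ and $\|M-\hat M\|\le\epsilon$. Then the solution exists on $[0,T]$, the update (14) is well defined, and*
$$|e^+|\le C_1\big(\epsilon|e|+\epsilon|\zeta|+\bar\omega\big),\tag{15}$$
$$|\zeta^+|+|\hat\lambda^+-\lambda^p(T)|\le C_1\big(|e|+\epsilon|\zeta|+\bar\omega\big).\tag{16}$$

**Proof.** Put
$$D_1=|e|+\epsilon|\zeta|+\bar\omega,\qquad D_2=\epsilon|e|+\epsilon|\zeta|+\bar\omega.$$
Then $D_2\le D_1\le3\epsilon_1$, and both $D_1^2$ and $\epsilon D_1$ are $O(D_2)$. All implied constants are independent of $\epsilon$, of the plant and of the estimate.

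Let $\tilde\lambda=\lambda-\lambda^p$ and $\tilde q=q-q^p$. As long as $q\in\mathcal Q$ and $|\tilde\lambda|\le1$, the signal $y$ is uniformly bounded, and (1), (2), (9), (10) give
$$\begin{aligned}\dot{\tilde\lambda}_j&=-e_{R,j}\,y_j+O(\bar\omega),\\ M\ddot{\tilde q}&=\sum_ja_j\big(\lambda_j^p\tilde\lambda_j+\tfrac12\tilde\lambda_j^2\big)-e_f-(M-\hat M)\ddot q^p+O(\bar\omega).\end{aligned}\tag{17}$$
Since $\ddot q^p=O(|\zeta|)$, integration yields
$$|\tilde\lambda|+|\tilde q|+|\dot{\tilde q}|+|\ddot{\tilde q}|=O(D_1).\tag{18}$$
For small $\epsilon_1$, the solution therefore exists and satisfies (18) on all of $[0,T]$. By (P2), it also has $|\lambda_j|<\ell_j$ on $W_j$.

Replacing $M$ by $\hat M$ on the left of (17) costs $O(\epsilon D_1)$. Comparison with (11) for $I=y$ then gives
$$(\tilde\lambda,\tilde q,\dot{\tilde q})=(\eta,\xi,\dot\xi)+O(D_2).\tag{19}$$
On $W_j$ the unknown term $h_j$ vanishes, so
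$$z=g_j(q^p)\tilde\lambda_j-\lambda_j^p\,a_j^\top\tilde q-\tilde\lambda_j\,a_j^\top\tilde q+w_j^y=\phi_y^\top e+O(D_2).\tag{20}$$

For the analysis only, put $I_j=g_j(q^p)\lambda_j^p+h_j(t,\lambda^p)$. By (A2), $I_j\ge g_0\lambda_j^p/2$, and $I$ satisfies the hypotheses of Proposition 3 with uniform constants. By (18), $y-I=O(D_1)$, and hence $\phi_y-\phi_I=O(D_1)$. For small $\epsilon_1$, the bound of Proposition 3 thus holds for $\phi_y$ with $\gamma/2$ in place of $\gamma$. So (14) is well defined, and (20) gives $\hat e-e=O(D_2)$.

By (19),
$$e^+=\Phi_y(e-\hat e)+O(D_2),$$
which proves (15). Finally, $\hat\theta^+$ differs by $\Phi_y\hat e=O(D_1)$ from the end point of the plan. That point is at rest at $\bar q$, with $A\pi(T)=\hat f$. Since $\bar q^+-\bar q=O(\bar\omega)$, this proves (16). $\square$

### 4.5 Sensorless controller

It remains to reach the situation assumed in Proposition 4. The next result is proved in the appendix.

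**Proposition 5.** *For every $\epsilon\in(0,\zeta_{\max}]$ there are $\delta>0$ and a finite-dimensional start-up procedure, driven by $y$, with the following property. For all plants allowed in Theorem 2, it keeps $q$ in $\mathcal Q$, and its duration and signals are uniformly bounded. It ends with a matrix $\hat M\in\mathcal M$ and an admissible estimate such that $|e|$, $|\zeta|$ and $\|M-\hat M\|$ are at most $\epsilon$.*

The sensorless controller runs this procedure once, and then repeats (7), (8), (10) and (14).

**Proof of Theorem 2.** Let $\mathcal E=\max\{|e|,|\zeta|/(4C_1)\}$. Take
$$\epsilon\le\min\Big\{\epsilon_1,\frac1{10C_1^2},\frac{\zeta_{\max}}{4C_1}\Big\},\qquad\delta\le\frac\epsilon{2C_1}.$$
Suppose that $\|M-\hat M\|\le\epsilon$ and that a cycle starts with an admissible estimate and $\mathcal E\le\epsilon$. Then (15) and (16) give
$$|e^+|\le5C_1^2\epsilon\,\mathcal E+C_1\bar\omega,\qquad\frac{|\zeta^+|}{4C_1}\le\frac{1+4C_1\epsilon}4\,\mathcal E+\frac{\bar\omega}4.$$
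Consequently
$$\mathcal E^+\le\tfrac12\mathcal E+C_1\bar\omega\le\epsilon.\tag{21}$$
In particular, $|\zeta^+|\le\zeta_{\max}$ and $\hat f^+$ is within $\epsilon$ of $\mathcal F$. By (16), $|\hat\lambda^+-\lambda^p(T)|\le2C_1\epsilon$. In view of (P1), the new estimate is admissible if $\epsilon$ is small enough.

Fix such an $\epsilon$ and apply Proposition 5, reducing $\delta$ if needed. By induction, (21) holds in every cycle and all signals are bounded. For the $N$-th cycle,
$$\mathcal E_N\le2^{-N}\epsilon+C_1\sum_{l<N}2^{\,l+1-N}\bar\omega_l.$$
By (7) and (18), the regulation and estimation errors within that cycle are at most a constant times $\mathcal E_N$, plus a constant times the maximum of $\omega$ over the elapsed part of the cycle. Here the running estimate is $(\lambda^p,q^p,\dot q^p,\hat R,\hat f)$. This proves (6) for any $\alpha<(\ln2)/T$, the start-up being absorbed in the first term. $\square$

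**Proof of Theorem 1.** Necessity follows from Proposition 1.

Let $f\in\mathcal G$. Readability involves a strict inequality, so (4) persists when all knees are lowered slightly. For small $\delta$, the curves of Definition 1 satisfy (A2) with these lower knees and with $L+1$ in place of $L$.

Let $s^\circ\in P_f$ be the positive point found in the proof of Proposition 2. Every $(q_0,v_0,f',M)$ near $(q_*,0,f,M)$ is recoverable, by means of
$$q=q_*+\chi(t)(q_0-q_*+tv_0),\qquad s=s^\circ+A^+(f'-f+M\ddot q)>0.$$
Apply Theorem 2 with $\mathcal F$ a small closed ball about $f$ and $\mathcal K$ a small compact set of such data that contains a neighborhood of $(q_*,0,f)$. By (6), $w\to0$ implies $q\to q_*$. $\square$

**Remark 3.** The cycle length $T$ is arbitrary, so the probing need not be fast and no averaging error appears. Without disturbances the body comes to rest while the fluxes keep moving. Open-loop integration is corrected in every cycle, so a small voltage bias causes a proportional error and no drift.

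## 5. Accuracy When Saturation Violates the Condition

A saturated magnet can still be read by briefly dropping its flux, but this shakes the body. We now compute the order of the resulting error.

Let $f,M,R,q_*$ be constant and known. Suppose that $P_f$ contains a positive point $s^\circ$, and let the plant start at rest at $q_*$ with $\lambda_j=\sqrt{2s_j^\circ}$. Call $E>0$ *attainable* with voltage $V$ and flux $\Lambda$ if there are a controller and a $\delta>0$ with the following property. For all $h\in\mathcal H$, and all $w$ with $|w|\le\delta$ and $w\to0$, the closed loop has a solution on $[0,\infty)$, and every such solution satisfies
$$\limsup|u|\le V,\qquad\limsup|\lambda|\le\Lambda,\qquad\limsup|q-q_*|\le E.$$
Let $E(V)$ be the infimum of the attainable values.

**Proposition 6.** *Let $S$ be the set of $j$ with $\min_{P_f}s_j>\ell_j^2/2$, and suppose that $\{a_j\}_{j\notin S}$ does not span $\mathbb R^n$. For each sufficiently large $\Lambda$ there are $c,C>0$ such that*
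$$cV^{-2}\le E(V)\le CV^{-2}\qquad\text{for all large }V.$$

**Proof.** *Lower bound.* Let $E$ be attainable with $V\ge1$, and consider the run with $h=0$ and $w=0$. For large times $\ddot q$ is $C_2V$-Lipschitz, where $C_2$ does not depend on $V$ or on the controller. Taking $\tau=(E/V)^{1/3}$ in (5) gives
$$\limsup|\ddot q|\le(4+C_2)(EV^2)^{1/3}.$$
On a bounded set of $s\ge0$, a small value of $|As-f|$ forces $s$ to be close to $P_f$. So there are $c,\kappa>0$, independent of $V$ and of the controller, such that $EV^2<c$ implies the following. After some time $t_0$,
$$\ell_j+\kappa\le|\lambda_j|\le\Lambda+1\quad(j\in S),\qquad|q-q_*|\le2E.$$

Take a unit vector $d$ orthogonal to all $a_j$, $j\notin S$. Take bounded Lipschitz functions $r_j$ with $|r_j(x)|\le|x|$ that vanish for $|x|\le\ell_j$ and equal $x$ for $\ell_j+\kappa\le|x|\le\Lambda+1$. Let a smooth function $\sigma(t)$ vanish up to $t_0$, rise slowly to $\sigma_0$, and then stay constant. Put
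$$q'=q+\sigma d,\qquad h_j'=\sigma(t)(a_j^\top d)\,r_j(\lambda_j),\qquad w^f=\ddot\sigma Md.$$
The fluxes, currents and voltages are unchanged.

Fix $\sigma_0>0$ small, independently of $V$ and of the controller. For a slow enough rise, $h'\in\mathcal H$ and $|w|\le\delta$. If $E<\sigma_0/2$, then $q'$ stays in $\mathcal Q$, and it is a closed-loop solution with asymptotic error at least $\sigma_0-E>E$. This is impossible, so $E\ge\min\{cV^{-2},\sigma_0/2\}$.

*Upper bound.* Let $B$ index any basis among the $a_j$. Construct a path $\pi^1$ on $[0,1]$ as follows.

- On $[0,\frac12]$ it equals $s^\circ$.
- On $[\frac12,\frac34]$ it goes briefly to a positive point below all the knees. There it makes two small round trips along each coordinate axis in each window $W_j$, and returns to $s^\circ$. A long, shallow triangular pulse then restores the mean value $s^\circ$.
- On $[\frac34,1]$ it retraces the previous part backwards.

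This path satisfies (P1)–(P3) for $T=1$. By the mean value and the symmetry, the function
$$\beta(t)=M^{-1}A\int_0^t(t-\tau)\big(\pi^1(\tau)-s^\circ\big)\,d\tau$$
vanishes, together with its first two derivatives, on $[0,\frac12]$ and at $t=1$.

Run the cycles of Section 4 with $\hat M=M$, the exact initial estimate, a small ball $\mathcal F'$ about $f$, and
$$\pi(t)=\pi^1(t/T)+A^+(\hat f-f).$$
After forming (8), add $T^2\beta(t/T)$ to $q^p$. Then (9) still holds, the plan still ends at rest with $A\pi(T)=\hat f$, and it stays in $\mathcal Q$ for small $T$.

Proposition 3 did not use (P4). In Proposition 4, the bound $\ddot q^p=O(|\zeta|)$ served only to estimate $(M-\hat M)\ddot q^p$, which is now zero. Hence (16) and (21) hold for small $\delta$, and $w\to0$ gives $e\to0$, $\zeta\to0$ and $\hat s\to s^\circ$. Therefore
$$\limsup|q-q_*|\le T^2\max|\beta|,\qquad\limsup|u|\le C_3/T,\qquad\limsup|\lambda|\le C_3,$$
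with $C_3$ independent of $T\le1$. Take $\Lambda\ge C_3$ and $T=C_3/V$. $\square$

## 6. Examples and the Number of Magnets

### 6.1 The 1-dof and 2-dof MagLev systems

For the levitated ball, $P_f$ has at most one point, so $\mathcal G$ is empty. No robust regulator exists, even if the magnet is unsaturated. This is compatible with stabilization for an exactly known weight, and with the small residual errors of signal injection [15].

In the four-magnet bearing of [1], each axis has a magnet that the load does not need. Its flux can rise from zero while the opposite magnet compensates. Thus $\mathcal G=\mathbb R^2$. Moreover, every force can be generated, so for connected $\mathcal Q$ every position and velocity is recoverable. Theorem 2 then applies to arbitrary compact sets of loads and contact-free initial states. It achieves the control objective posed in [1] for constant and slowly varying references.

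Now take three separate magnets at $120^\circ$, with $|a_j|=a$ and a common knee $\ell$. Then
$$P_f=\{s^0+t(1,1,1):t\ge0\},\qquad\min_js_j^0=0.$$
Condition (4) holds exactly when the second smallest entry of $s^0$ is below $\ell^2/2$. A load carried by one magnet may therefore be arbitrarily large. For a load shared equally by two magnets, robust regulation is possible exactly when $|f|<a\ell^2/2$. Above that threshold Proposition 6 applies.

### 6.2 The least number of magnets

Generating every force in $\mathbb R^n$ takes $n+1$ magnets [3]. For $n\ge2$, robust sensorless regulation takes more, but never more than two extra.

**Proposition 7.** *If $\mathcal G=\mathbb R^n$, then $m\ge\min\{2n,n+3\}$. For $m=2n$ and for $m=n+3$ there is a matrix $A$ with $\mathcal G=\mathbb R^n$, whatever the knees.*

**Proof.** Let $\mathcal G=\mathbb R^n$, and let $\mathbf 1$ be the vector of ones. Since $P_{-A\mathbf 1}$ is nonempty, $\ker A$ contains a positive vector.

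Suppose that $m-n\le2$. The cone $\{b\in\ker A:b\ge0\}$ is pointed and has dimension $m-n\in\{1,2\}$. It is therefore cut out of $\ker A$ by $m-n$ of the inequalities $b_j\ge0$, say those with $j\in J$. Put $\bar s_j=0$ for $j\in J$ and $\bar s_j=\ell_j^2/2$ otherwise, and let $f=A\bar s$. For $s\in P_f$, the vector $s-\bar s$ lies in $\ker A$ and is nonnegative on $J$. Hence $s\ge\bar s$, and only magnets in $J$ can be readable. Condition (4) gives $n\le m-n$. So either $m\ge2n$ or $m\ge n+3$.

For $m=2n$, use an opposed pair on each axis, as in Section 6.1.

For $m=n+3$, let the rows of $A$ be the $n$ shifts of $(1,-3,3,-1)$. Its kernel consists of the vectors $(p(1),\dots,p(m))$, where $p$ is a polynomial of degree at most two. Given $f$ and $j$, the vector with entries
$$s_l=(A^+f)_l-(A^+f)_j+t(l-j)^2$$
belongs to $P_f$ for large $t$ and has $s_j=0$. Adding positive multiples of $\mathbf 1$ varies $s_j$. So every magnet is readable under every load. $\square$

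**Remark 4.** The last arrangement is a positive 2-spanning set in the sense of [6]. For five and six degrees of freedom the count is eight and nine magnets, against ten and twelve for opposed pairs. It takes no account of restrictions that the shape of the body places on the vectors $a_j$.

## 7. Concluding Remarks and Future Research

For the model (1)–(3), robust exact regulation without a position sensor depends only on how the magnets can share the load. It is possible precisely when those that can be varied below their knees, at constant total force, span all directions of motion. This separates the two systems of [1] in a way that no choice of observer can change.

The results are theoretical, and several questions remain.

- The constants $\gamma$ and $\delta$ come from compactness and may be small. Patterns that maximize $\gamma$ should be computed and tested experimentally.
- Theorem 2 prescribes no limit on voltage or current. The start-up may use large voltages, and unloading one magnet may drive others deep into saturation.
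- Leakage, eddy currents and errors in the force law are covered only when they can be treated as small disturbances. A yoke shared by several poles changes the set $P_f$, and the corresponding criterion is open.

## References

1. A. Bobtsov, A. Pyrkin, R. Ortega and A. Vedyakov. State observers for sensorless control of magnetic levitation systems. arXiv:1711.02733, 2017.
2. J.-M. Coron. On the stabilization of controllable and observable systems by an output feedback law. *Math. Control Signals Systems*, 7:187–216, 1994.
3. C. Davis. Theory of positive linear dependence. *Amer. J. Math.*, 76:733–746, 1954.
4. B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12:457–465, 1976.
5. T. Glück, W. Kemmetmüller, C. Tump and A. Kugi. A novel robust position estimator for self-sensing magnetic levitation systems based on least squares identification. *Control Engineering Practice*, 19:146–157, 2011.
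6. D. A. Marcus. Minimal positive 2-spanning sets of vectors. *Proc. Amer. Math. Soc.*, 82:165–172, 1981.
7. E. H. Maslen and D. C. Meeker. Fault tolerance of magnetic bearings by generalized bias current linearization. *IEEE Trans. Magnetics*, 31:2304–2314, 1995.
8. E. H. Maslen, D. T. Montie and T. Iwasaki. Robustness limitations in self-sensing magnetic bearings. *J. Dyn. Syst. Meas. Control*, 128:197–203, 2006.
9. P. E. Moraal and J. W. Grizzle. Observer design for nonlinear systems with discrete-time measurements. *IEEE Trans. Automatic Control*, 40:395–404, 1995.
10. R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. *Systems & Control Letters*, 85:84–94, 2015.
11. E. O. Ranft, G. van Schoor and C. P. du Rand. Self-sensing for electromagnetic actuators. Part II: Position estimation. *Sensors and Actuators A*, 172, 2011.
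12. G. Schweitzer and E. H. Maslen, editors. *Magnetic Bearings: Theory, Design, and Application to Rotating Machinery*. Springer, 2009.
13. H. Shim and A. R. Teel. Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. *Automatica*, 39:441–454, 2003.
14. D. Vischer and H. Bleuler. Self-sensing active magnetic levitation. *IEEE Trans. Magnetics*, 29:1276–1281, 1993.
15. B. Yi, R. Ortega, H. Siguerdidjane, J. E. Machado and W. Zhang. On generation of virtual outputs via signal injection: Application to observer design for electromechanical systems. arXiv:1807.10178.
16. B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin. Two new algebraic observers for non-uniformly observable state-affine systems. arXiv:2612.43248.
17. O. Zarina, N. Martyukhova, A. Bobtsov and R. Ortega. An algebraic state observer for a self-sensing active magnetic bearing system. arXiv:2606.10157.

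## Appendix A. Proof of Proposition 5

The procedure demagnetizes the cores, identifies the plant with one short pulse per coil, and then follows one of finitely many stored flux waveforms.

**Step 1: stored waveforms.** Let $x=(q_0,v_0,f_x,M_x)\in\mathcal K$, and let $s(\cdot)$ recover it. Choose a time $t_x>0$ at which $|(q-q_*(0),\dot q)|<\epsilon/4$.

The solution $(q,\dot q)$ of (2) on $[0,t_x]$ depends continuously, in the uniform norm, on the data and on $\lambda\in L^2$. Approximate $\sqrt{2s}$ in $L^2$ by a continuous piecewise affine waveform $\lambda^x$. Require it to vanish near $t=0$ and to end at $\sqrt{2\pi(T)}$, where $\pi$ is the pattern of $f_x$.

If the approximation is close enough, there is $\rho_x\in(0,\epsilon/8]$ with the following property. Suppose that the true data are within $2\rho_x$ of $x$, that $\delta\le\rho_x$, and that
$$\|\lambda-\lambda^x\|_{L^2}\le\rho_x.\tag{22}$$
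Then $q$ stays in a fixed compact subset of $\mathcal Q$, and $|(q-q_*(0),\dot q)|<\epsilon/4$ at time $t_x$. The confinement also holds on any initial subinterval on which (22) holds.

Cover $\mathcal K$ by finitely many balls with centers $x$ and radii $\rho_x$. Store their waveforms, and let $\rho$ be the smallest radius.

**Step 2: identification.** Take $\tau<\frac12\min_j\ell_j$ so small that all stored waveforms vanish on $[0,2\tau]$. Require also that every motion from $\mathcal K$ with $|\lambda|\le\Lambda_0+1$ and $\delta\le1$ stays in a fixed compact subset of $\mathcal Q$ on that interval.

On $[0,\tau]$ apply $u=-Ky$, with $K\ge1$. Since $\lambda_ji_j\ge g_0\lambda_j^2/2$,
$$|\lambda_j(t)|\le e^{-Kg_0t/2}|\lambda_j(0)|+4\delta/g_0.\tag{23}$$
Choose distinct times $\tau_j\in(\tau,2\tau)$. Apply $u_j=1$ on $(\tau,\tau_j)$ and $u_j=0$ on $[\tau_j,2\tau]$.

For $(x,R)\in\mathcal K\times\mathcal R$, let $\mathcal I(x,R)$ be the current on $[\tau,2\tau]$ in the ideal run, that is, with $\omega=0$ and with $\lambda=0$ on $[0,\tau]$. In that run $0<\lambda_j\le\tau$ on $(\tau,2\tau]$, so $h$ plays no role. By (23) and Gronwall's inequality, the measured $y$ tends to the ideal current of the true initial data as $K\to\infty$ and $\delta\to0$. The convergence is uniform over the allowed plants.

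The map $\mathcal I$ is injective, for the following reasons.

1. At $\tau_j$, the derivative of $i_j$ jumps by $-g_j(q(\tau_j))$. This determines $\lambda_j(\tau_j)=i_j(\tau_j)/g_j(q(\tau_j))$.
2. The identity $\lambda_j(\tau_j)=\tau_j-\tau-R_j\int_\tau^{\tau_j}i_j\,dt$ determines $R_j$, and hence the whole function $\lambda_j$.
3. The ratios $i_j/\lambda_j=g_j(q)$ determine $q$ on $(\tau,2\tau]$, because $A$ has rank $n$.
4. At $\tau_j$, the third derivative of $q$ jumps by $-\lambda_j(\tau_j)M^{-1}a_j$. These jumps determine $M$.
5. Equation (2) then determines $f$, and backward integration gives $q_0$ and $v_0$.

A continuous injection of the compact set $\mathcal K\times\mathcal R$ into $L^2$ has a uniformly continuous inverse. Let the controller select, from a finite net in $\mathcal K\times\mathcal R$, a point $(\hat x,\hat R)$ whose ideal current is nearest to $y$ in $L^2$. Given $\nu\in(0,\rho]$, this point is within $\nu$ of the true data if the net is fine, $K$ is large and $\delta$ is small. We also require $K$ and $\delta$ to ensure $|\lambda(\tau)|\le\tau$.

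**Step 3: transfer.** Select a ball of Step 1 that contains $\hat x$, and let $x$ be its center. The true data are within $2\rho_x$ of $x$. On $[2\tau,t_x]$ apply
$$u_j=\hat R_jy_j+\dot\lambda_j^x.$$
As long as $q\in\mathcal Q$ and $|\lambda-\lambda^x|\le1$, equation (1) gives
$$\lambda-\lambda^x=O(\tau+\nu+\delta)\quad\text{on }[2\tau,t_x],$$
with a constant independent of $\tau$, $\nu$ and $K$. For small $\tau$ and $\delta$ we have $|\lambda|\le\Lambda_0+1$ on $[0,2\tau]$, so that interval contributes $O(\sqrt\tau)$ to the norm in (22).

Choose the design parameters in this order: $\tau$, then $\nu$, then the net and $K$, and finally $\delta$. The bounds above ensure (22) for as long as the solution exists. By Step 1, the solution therefore continues up to $t_x$.

At that time set
$$\hat M=M_x,\qquad\hat\theta=\big(\lambda^x(t_x),\,q_*(0),\,0,\,\hat R,\,f_x\big).$$
Then $\|M-\hat M\|\le\epsilon/4$ and $|e|\le\epsilon/2+O(\tau+\nu+\delta)$. Since $\hat s=\pi(T)$ and $A\pi(T)=f_x$, the only contribution to $\zeta$ is the drift of the set point, which is $O(\delta)$. For small $\tau,\nu,\delta$ we obtain $|e|\le\epsilon$ and $|\zeta|\le\epsilon$, and the estimate is admissible by (P1). $\square$
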